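\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[Seat sharing across cohorts]{The limits of seat sharing across cohorts in childcare allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study childcare allocation when several cohorts use the same school, children stay until their cohort leaves, and families can claim to need a place earlier than they do. Stability is parametrized by quotas: a school may refuse a child only if, in some period of her stay, the number of higher-priority children present reaches her cohort's quota. We show that a stable and strategy-proof mechanism can be guaranteed if and only if each school could fill the quotas of all cohorts at once. Necessity holds in the maximal-domain sense. Any other school, with suitable priorities and together with ordinary one-child providers, forms a market with no such mechanism, even a random one. Thus a school with $Q$ seats and $C$ overlapping cohorts can guarantee a common quota of $\lfloor Q/C\rfloor$ and no more, which is what it obtains by dividing its seats in advance. In a benchmark with $C$ periods and constant capacity, verifying entry dates lowers the number of seats needed per unit of quota from $C$ to $\Theta(\log C)$.
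\end{abstract}
\maketitle

\begin{flushright}
\emph{``\dots schools are not allowed to use vacant capacity\\ from one age to admit students of another.''}\footnote{\citet[Section 4.3]{kkm25}, describing daycare in Japan.}
\end{flushright}

\section{Introduction}

A childcare center looks after children of several ages at the same time. Yet public admission systems often treat each age group as a market of its own, with its own seats. This is the practice in Spain \citep{ar23} and in Japan \citep{kkm25}. It has an evident cost, since a center may turn away toddlers while it has room for infants. \citet{kk24} find substantial gains from letting capacity move across ages.

A second concern is the timing of applications. A child who is admitted keeps her place, so parents may ask for a place before they need it. \citet{ar23} remove this incentive for a single cohort and two periods. In their mechanism, a family reports when it wants to start and competes for all the periods it needs under a fixed priority order. The mechanism is stable and strategy-proof.

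This paper asks whether the two reforms can be combined. Can cohorts share seats under a mechanism that respects priorities and gives no reason to apply early? Exact stability is too much to expect when stays overlap, so the question is how much of it can be kept. We measure this by a quota $q$, which may be far below the capacity $Q$. A school may refuse a child only if at least $q$ children of higher priority, from any cohort, attend in some period of her stay. The case $q=Q$ is ordinary stability. With $C$ cohorts present, a rigid division of the seats delivers $q=\lfloor Q/C\rfloor$. One would expect a mechanism that sees all the applications to do much better, and without incentive constraints it can when $Q$ is large.

Our main result is that, in the worst case, strategy-proofness leaves no gain at all. Call a school \emph{separable} if it could fill the quotas of all cohorts simultaneously. If every school is separable, deferred acceptance with one division per cohort is stable and strategy-proof (Theorem~\ref{thm:suff}). If a school is not separable, there is a market consisting of that school and ordinary one-child providers, with suitable priorities, in which no mechanism has both properties (Theorem~\ref{thm:nec}). This holds for any number of periods and cohorts, for arbitrary quotas, and for random mechanisms. It also holds for any bounded, downward-closed constraint on enrollment, including child--staff ratios that depend on age.

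We then isolate the role of early applications. Consider $C$ periods, one cohort leaving in each, and constant quota and capacity. Strategy-proofness requires exactly $Cq$ seats (Corollary~\ref{cor:cap}). If entry dates are verifiable, so that only rankings can be misreported, then $q(\lfloor\log_2C\rfloor+1)$ seats suffice and more than $q(\ln C-1)$ are necessary (Theorem~\ref{thm:ver}). With many cohorts, almost the whole cost therefore comes from the entry date.

\subsection{Related literature}

The closest paper is \citet{ar23}. We use their preference domain, extended to many periods and overlapping cohorts. Theorem~\ref{thm:suff} extends their positive results by standard arguments for matroid constraints \citep{hm05,kty18}. \citet{kmt14} study overlapping generations with priorities that depend on past attendance, and show that no mechanism is both stable and strategy-proof. Our priorities are fixed, and we determine exactly how far the quotas must be lowered to restore compatibility.

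Maximal-domain theorems that place one hospital among unit-demand hospitals appear in \citet{hm05} and \citet{hkw21}, and we borrow that format. Those theorems start from a given choice function. Our stability notion does not determine one: a mechanism may admit many different sets from the same applicants, and may select among them using every report in the market. The proofs of Theorems~\ref{thm:nec} and~\ref{thm:ver} must deal with this freedom. For constraints across institutions, \citet{kk18} characterize when stability and strategy-proofness are compatible, and \citet{cho22} prove an impossibility for weak stability. \citet{kk24} and \citet{dkt23} study fair matchings under general constraints within an institution. \citet{ki19} obtain approximately stable matchings from online packing algorithms.

Another line of work restores existence by adjusting capacities \citep{nv18,cs25,wxb26}. The adjustments are additive and do not grow with capacity. For instance, one can apply the common-quota theorem of \citet{cs25}, with school--stay pairs as colleges and school--period pairs as common quotas. In our constant-capacity benchmark, it gives a stable matching whenever $Q-q$ exceeds a constant multiple of $C$. Our results show that dominant-strategy incentives turn this additive cost into a multiplicative one, and they identify the factor.

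Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:concl} discusses their scope.

\section{Model}\label{sec:model}

There are periods $1,\dots,T$ and cohorts $1,\dots,C$. Cohort $k$ is eligible for care in the periods $[e_k,b_k]$, where $b_1<\dots<b_C$. There is a finite set $I$ of students, each belonging to a publicly known cohort. Care is offered by finitely many \emph{providers}, which are either \emph{schools} or \emph{childminders}. Each provider has a strict priority order over $I$ that is the same in every period.

The \emph{type} of a student $i$ of cohort $k$ is $\theta_i=(a_i,P_i)$. Here $a_i\in[e_k,b_k]$ is her \emph{entry date}, and $P_i$ is a strict ranking of the providers and the outside option $\emptyset$. We write a ranking as the list of its acceptable providers, best first. The student needs one provider throughout her \emph{stay} $[a_i,b_k]$. With one cohort and two periods, entry dates $1$ and $2$ correspond to the willingness-to-remain and priority-only preferences of \citet{ar23}.

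A childminder takes at most one student, whatever the dates. For schools, define the \emph{enrollment} of a set of students as the vector $n=(n_{k,a})$ that counts its members by cohort and entry date. School $s$ has a finite, nonempty set $F_s$ of feasible enrollments. This set is downward closed: if $n\in F_s$ and $0\le n'\le n$, then $n'\in F_s$. The leading case is a \emph{capacity} $Q_s^t$ on the number of students attending in each period $t$. A \emph{matching} $\mu$ assigns each student to a provider or to $\emptyset$, subject to these constraints.

School $s$ also has a nonnegative integer \emph{quota} $q_{s,k}^t$ for each cohort $k$ and period $t\in[e_k,b_k]$. A quota is a commitment to applicants, and the school may admit more students than it specifies. A \emph{problem} consists of all the data above except the types.

\begin{definition}\label{def:stable}
A student $i$ of cohort $k$ \emph{blocks} $\mu$ with a provider $x$ if she prefers $x$ to $\mu(i)$ and either
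\begin{enumerate}
\item[(i)] $x$ is a childminder who has no student or has one of lower priority than $i$, or
\item[(ii)] $x$ is a school and, in every period $t$ of $i$'s stay, fewer than $q_{x,k}^t$ students of higher priority than $i$ attend $x$.
\end{enumerate}
A matching is \emph{stable} if no student blocks it and no student has an unacceptable provider.
\end{definition}

Students of all cohorts count in (ii). When quotas equal capacities, (ii) says that the school would choose $i$ in each period she needs. Lower quotas make stability easier to satisfy.

A \emph{mechanism} maps each profile of reported types to a lottery over matchings. It is \emph{stable} if it draws only matchings that are stable for the reported types.

\begin{definition}\label{def:sp}
A mechanism is \emph{strategy-proof} if the following holds at every profile, for every student $i$ and every option $x$. No report $(a_i',P_i')$ with $a_i'\le a_i$ gives $i$ a higher probability than the truth of receiving an option that $P_i$ ranks weakly above $x$. It is \emph{strategy-proof with verifiable entry} if this is required only for $a_i'=a_i$.
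\end{definition}

For a deterministic mechanism, strategy-proofness says that no family obtains a better provider by misreporting its ranking, by starting early, or by doing both. We do not consider reports of a later date, since they leave the family without care when it needs it.

\begin{definition}\label{def:sep}
An enrollment $n$ is \emph{within the quotas} of $s$ if
\[
\sum_{a\le t}n_{k,a}\le q_{s,k}^t\qquad\text{for every cohort $k$ and every }t\in[e_k,b_k].
\]
School $s$ is \emph{separable} if every enrollment within its quotas belongs to $F_s$.
\end{definition}

Each inequality involves only one cohort. A separable school can therefore honor its commitments to one cohort without looking at the applications of any other.

\section{Results}\label{sec:results}

We begin with the mechanism that shares no seats.

\smallskip
\noindent\emph{Cohort deferred acceptance.}

\noindent\textsc{Step 1.} Split each school $s$ into divisions $(s,k)$, one per cohort. A student of cohort $k$ who lists $s$ applies to $(s,k)$.

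\noindent\textsc{Step 2.} Run student-proposing deferred acceptance \citep{gs62}. A childminder holds her best applicant. A division considers its applicants in order of priority, and holds each one whose addition keeps its enrollment within the quotas.

\begin{theorem}\label{thm:suff}
If every school is separable, cohort deferred acceptance is stable and strategy-proof.
\end{theorem}

\begin{proof}
Fix the reported entry dates. Within a cohort, the sets $\{i:a_i\le t\}$ are nested. So the sets of students within the quotas form a laminar matroid, and a division runs the greedy algorithm on it. A student is rejected exactly when she is spanned by applicants of higher priority, and the number held is the rank of the applicant set. Hence the choice function is substitutable: a student rejected from a set is rejected from every superset. It also satisfies the law of aggregate demand: weakly more students are chosen from a superset. The same is true of childminders.

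Call a matching \emph{choice-stable} if it is individually rational and no student prefers a division or childminder that would choose her when she is added to its students. Under the two properties above, \citet{hm05} prove three facts (see also \citealp{as13}). Deferred acceptance yields a choice-stable matching. Reporting the true ranking is a dominant strategy. The same students are unmatched in all choice-stable matchings.

The outcome is feasible by separability. Suppose that $i$, of cohort $k$, prefers school $s$ to her assignment. Then $(s,k)$ would reject her, so
\begin{equation}\label{eq:witness}
\text{for some }t\in[a_i,b_k],\quad q_{s,k}^t\text{ higher-priority students attend $(s,k)$ in period $t$.}
\end{equation}
She therefore does not block with $s$. Choice-stability also excludes blocks with childminders, so the outcome is stable.

Now suppose that $i$ obtains provider $x$ with a report whose date is $a'\le a_i$. By the second fact, she also obtains $x$ by reporting $a'$ and listing only $x$. Let $\mu$ be the outcome when she reports $a_i$ and lists only $x$, and suppose that $\mu(i)=\emptyset$. Then $\mu$ remains choice-stable when her date is changed to $a'$. This is clear if $x$ is a childminder. If $x$ is a school, it holds because the period in \eqref{eq:witness} is still in her stay. This contradicts the third fact, so $\mu(i)=x$. By the second fact again, her truthful report yields an option at least as good as $x$.
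\end{proof}

\subsection{Maximal domain}

Our main result is the converse.

\begin{theorem}\label{thm:nec}
Fix the periods, the cohorts, and the quotas and feasible enrollments of a school $s$ that is not separable. There is a problem whose providers are $s$ and finitely many childminders, with suitably chosen students and priorities, in which no mechanism, deterministic or random, is stable and strategy-proof.
\end{theorem}

The idea is as follows. Since $s$ is not separable, there are groups of students, one per cohort and each within the quotas, that cannot all be admitted. Give later cohorts higher priority, so that the last group must be admitted. Then let many students of that cohort apply for its final period only. Almost all of them are refused. The group must then be refused as well, or they would imitate it. This forces the school to admit the group of the preceding cohort, and so on.

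We surround $s$ with a market in which an arrival cannot reduce the number of students admitted from a chosen set containing the newcomer. One pass through the cohorts then raises the total number admitted by at least one. Repeating the pass exhausts any finite school.

\smallskip
\noindent\emph{The applicants.} We drop the index $s$. Let $n^*\notin F$ be within the quotas, and put $g_k=\sum_an^*_{k,a}$ and $G=\sum_kg_k$. Let $B$ be the largest number of students in a feasible enrollment, and set
\[
R=B+1,\qquad N=R^2(C+1)GB.
\]
For each \emph{round} $r=1,\dots,R$ and cohort $k$, there is a \emph{block} $(r,k)$ of $N+g_k$ students of cohort $k$, called \emph{applicants}. School $s$ ranks block $(r,k)$ above block $(r',k')$ if $r>r'$, or if $r=r'$ and $k>k'$. A student is \emph{admitted} if she is assigned to $s$.

Block $(r,k)$ has $g_k$ \emph{roles}, of which $n^*_{k,a}$ carry the entry date $a$. A \emph{casting} assigns the roles of every block to distinct members of that block. The students with roles form the \emph{early group} $E_{r,k}$ and have the entry dates of their roles. The other $N$ form the \emph{late group} $L_{r,k}$ and have entry date $b_k$. A casting affects only the applicants' types, and is not part of the problem.

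For $k=0,\dots,C$, let $U_k$ consist of all late groups and all early groups of cohorts greater than $k$. Let $V_k$ be the number of admitted students in the groups of $U_k$. Thus $V_0$ counts all admitted students and $V_C$ counts the late ones.

\smallskip
\noindent\emph{The surrounding market.} Each group $\Gamma$ has $|\Gamma|$ childminders called \emph{waiting places} and $|\Gamma|$ called \emph{fallback places}, in a fixed order. Each fallback place has a student attached to it, called its \emph{proxy}. Each waiting place has a \emph{pair} of students attached to it, its \emph{lookout} and its \emph{claimant}. These \emph{auxiliary} students never list $s$, and their cohorts and entry dates are fixed arbitrarily. Finally, there is a \emph{ladder} of childminders $\rho_1,\rho_2,\dots$, called \emph{rungs}, with one more rung than there are auxiliary students. Table~\ref{tab:types} gives the rankings we use. A pair is \emph{idle} or \emph{active} if both of its members are.

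\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Student & Acceptable providers, best first\\
\hline\hline
Member of $\Gamma$ & the waiting places of $\Gamma$, $s$, the fallback places of $\Gamma$\\
Proxy of fallback place $f$ & $f$, the whole ladder\\
Idle lookout or claimant & the whole ladder\\
Active lookout of $w$ & $\rho_1,\dots,\rho_m,w$, for some $m\ge0$\\
Active claimant of $w$ & $w$, the whole ladder\\
\hline
\end{tabular}
\medskip
\caption{Rankings in the proof of Theorem~\ref{thm:nec}.}\label{tab:types}
\end{table}

A waiting place ranks its lookout first and its claimant second. A fallback place ranks applicants above its proxy. Give the pairs of every early group \emph{level} $0$, and the pairs of $L_{r,k}$ level $k-1$. All rungs share one priority order. It starts with the proxies of the late groups. Then, for $k=C,\dots,1$ in turn, come the proxies of the early groups of cohort $k$, followed by the pairs of level $k-1$. Each lookout is immediately above her claimant. All other priorities are arbitrary.

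Two features of this order matter. The proxies who outrank a pair of level $k$ are exactly those of the groups in $U_k$. Moreover, the pair's own group is in $U_k$.

\begin{lemma}\label{lem:book}
Fix a casting and rankings from Table~\ref{tab:types}. Every stable matching has the following properties.
\begin{enumerate}
\item[(a)] A student who lists the whole ladder is matched. A student on the ladder holds $\rho_{Z+1}$, where $Z$ is the number of students on the ladder who outrank her.
\item[(b)] Both members of an idle pair are on the ladder. One member of an active pair holds its waiting place, and the other is on the ladder.
\item[(c)] Suppose that auxiliary students hold exactly $d$ waiting places of $\Gamma$. Then exactly $d$ members of $\Gamma$ have no waiting place, and each of them is admitted or has a fallback place. The number of proxies of $\Gamma$ on the ladder is $d$ minus the number of admitted members of $\Gamma$.
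\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some rung is vacant, which gives the first statement. A student on the ladder prefers every earlier rung, so each of these is held by someone who outranks her. By the same reasoning, she outranks the holders of all later rungs.

(b) The idle case follows from (a). An active claimant lists $w$ first and only the lookout outranks her there, so one of the two holds $w$. If the lookout does, the claimant is on the ladder by (a). If the claimant does, the lookout is on the ladder, since otherwise she would block with $w$.

(c) No waiting place of $\Gamma$ is vacant, since some member would then have none and would block. No member is unmatched, since some fallback place of $\Gamma$ would then be vacant or held by its proxy. Finally, a proxy is on the ladder exactly when a member of $\Gamma$ holds her fallback place.
\end{proof}

From now on, suppose that a stable and strategy-proof mechanism exists for this problem. Activating a pair takes one waiting place away from the applicants. The next lemma shows that this can be done while protecting a lower bound on admissions.

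\begin{lemma}\label{lem:release}
Fix auxiliary types under which every pair is idle or active, an idle pair of level $k$, and an integer $v$. The pair can be made active in such a way that, for every casting, the probability of $V_k\ge v$ does not fall.
\end{lemma}

\begin{proof}
Let $z$ be the sum of three numbers: the number of active pairs of the groups in $U_k$, the number of active pairs that outrank the given pair on the ladder, and twice the number of idle pairs that do so. Then $z$ does not depend on the casting, and it is at most the number of auxiliary students.

Let $Z$ be the number of students on the ladder who outrank both members of the given pair. By Lemma~\ref{lem:book}(b) and (c),
\begin{equation}\label{eq:Z}
Z=z-V_k\ \text{ before activation},\qquad Z=z+1-V_k\ \text{ after activation}.
\end{equation}
If $v\le0$, the event $V_k\ge v$ is certain. If $v>z$, it has probability zero before activation. In both cases any activation will do. Otherwise, put $m=z-v+2$, and let $w$ be the pair's waiting place.

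Fix a casting, and let $p$ be the probability of $V_k\ge v$ before activation. By \eqref{eq:Z}, $p$ is the probability that the lookout holds one of $\rho_1,\dots,\rho_{m-1}$.

First change the lookout's list to $\rho_1,\dots,\rho_m,w$. She could still report her old list. So, by strategy-proofness, she holds one of $\rho_1,\dots,\rho_{m-1}$ with probability at least $p$. In that event the claimant, who is still idle, holds the next rung, which is one of $\rho_1,\dots,\rho_m$.

Now make the claimant active. By strategy-proofness, she holds one of $w,\rho_1,\dots,\rho_m$ with probability at least $p$. If she holds $w$, the lookout is on the ladder, and the lookout lists no rung beyond $\rho_m$. So with probability at least $p$, the member of the pair who is on the ladder holds one of its first $m$ rungs. Then $Z+1\le m$, which by \eqref{eq:Z} means $V_k\ge v$.
\end{proof}

Say that a group is \emph{released} if all its pairs are active. The next lemma is the only step that uses a false entry date.

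\begin{lemma}\label{lem:hide}
Fix auxiliary types under which $L_{r,k}$ is released, and draw the casting uniformly at random. The probability that some member of $E_{r,k}$ is admitted is at most $g_kB/(N+1)$.
\end{lemma}

\begin{proof}
Fix a role of block $(r,k)$. Let $i$ be the student who receives it, and let $\theta$ be the resulting profile. Let $\theta'$ be the profile in which $i$ instead has the type of the members of $L_{r,k}$.

At both profiles, the waiting places of $L_{r,k}$ are held by their pairs, by the argument for Lemma~\ref{lem:book}(b). So the only option available to $i$ that the late type ranks weakly above $s$ is $s$ itself. The late type has entry date $b_k$ and may therefore report $\theta_i$. By strategy-proofness, $i$ is at least as likely to be admitted at $\theta'$ as at $\theta$.

Condition on the assignment of all other roles. This determines $\theta'$, in which $N+1$ students of the block have the late type, and $i$ is uniformly distributed among them. At most $B$ of them are admitted in any matching. So $i$ is admitted at $\theta'$ with probability at most $B/(N+1)$. Summing over the $g_k$ roles proves the lemma.
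\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We activate the pairs in a fixed order while carrying a \emph{target} of the form $V_k\ge v$. Probabilities refer to a uniformly random casting and to the mechanism's lottery at the current profile. Initially all pairs are idle and the target is $V_0\ge0$, which has probability one. Round $r$ starts with the target $V_0\ge r-1$ and has three steps.

\smallskip
\noindent\textsc{Step 1.} Release $E_{r,1},\dots,E_{r,C}$.

\noindent\textsc{Step 2.} Replace the target by $V_C\ge r-G$.

\noindent\textsc{Step 3.} For $k=C,\dots,1$ in turn, replace the current target $V_k\ge v$ by $V_{k-1}\ge v+g_k$, and then release $L_{r,k}$.
\smallskip

The round ends with the target $V_0\ge r$. Whenever a pair is activated, its level is the index of the current target. We activate it as in Lemma~\ref{lem:release}, so the probability of the target does not fall. The resulting auxiliary types do not depend on the casting.

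It remains to examine the $R(C+1)$ replacements. Call a matching \emph{clean} if, in every block whose late group has been released, no member of the early group is admitted. By Lemma~\ref{lem:hide}, the outcome at a replacement fails to be clean with probability at most $RGB/(N+1)$. We show that, in a clean stable matching, the old target implies the new one. By Lemma~\ref{lem:book}, the members of a group whose pairs are all idle hold waiting places.

In Step 2, cleanness implies that all admitted early students belong to round $r$. The early groups of that round together have enrollment $n^*$. Since $F$ is downward closed and $n^*\notin F$, at most $G-1$ of their members are admitted. So $V_C\ge V_0-(G-1)\ge r-G$.

In Step 3, we show that all of $E_{r,k}$ is admitted, which gives $V_{k-1}=V_k+g_k$. Suppose that $i\in E_{r,k}$ is not admitted. Her group is released, so she has a fallback place and prefers $s$. The members of $L_{r,k}$ and of later rounds hold waiting places. By cleanness, no member of $E_{r,k'}$ with $k'>k$ is admitted. The members of $L_{r,k'}$ with $k'>k$ can attend only in period $b_{k'}>b_k$.

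Hence every student who outranks $i$ and attends $s$ in a period $t$ of her stay is another member of $E_{r,k}$. There are at most $\sum_{a\le t}n^*_{k,a}-1<q_k^t$ of them. So $i$ blocks with $s$, a contradiction.

After round $R$, the target $V_0\ge R$ therefore has probability at least
\[
1-R(C+1)\,\frac{RGB}{N+1}=\frac1{N+1}>0.
\]
But no matching admits $R=B+1$ students.
\end{proof}

For ordinary capacities, the two theorems give a closed formula.

\begin{corollary}\label{cor:cap}
Fix a school with capacities $Q^t$ and quotas $q_k^t$. A stable and strategy-proof mechanism exists in every problem whose providers are this school and childminders if and only if
\begin{equation}\label{eq:cap}
\sum_{k:\ e_k\le t\le b_k}\ \min_{t\le u\le b_k}q_k^u\ \le\ Q^t\qquad\text{for every period }t.
\end{equation}
If all quotas equal $q$, all capacities equal $Q$, and all $C$ cohorts are eligible in some common period, the condition is $Cq\le Q$.
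\end{corollary}

\begin{proof}
Students of cohort $k$ who attend in period $t$ attend in every period of $[t,b_k]$. So an enrollment within the quotas has at most $\min_{t\le u\le b_k}q_k^u$ of them. This number is attained, for all eligible cohorts at once, when all students enter in period $t$. Thus \eqref{eq:cap} is equivalent to separability.
\end{proof}

\begin{remark}
The corollary can be read in two ways. If $Q$ is a physical limit, the largest common quota that can be guaranteed is $\lfloor Q/C\rfloor$. If $q$ is the regular capacity and extra seats may be opened as needed, then $(C-1)q$ extra seats must be available.
\end{remark}

\subsection{Verifiable entry dates}

We now ask what changes when families cannot apply early. In this subsection $T=C$ and cohort $k$ is eligible in $[1,k]$, so every interval of periods is a possible stay. A \emph{$(q,Q)$-school} has all quotas equal to $q\ge1$ and all capacities equal to $Q$.

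\begin{theorem}\label{thm:ver}
In this setting:
\begin{enumerate}
\item[(i)] If every school $s$ is a $(q_s,Q_s)$-school with $Q_s\ge q_s(\lfloor\log_2C\rfloor+1)$, there is a deterministic mechanism that is stable and strategy-proof with verifiable entry.
\item[(ii)] If $Q\le q(\ln C-1)$, there is a problem with one $(q,Q)$-school and finitely many childminders in which no mechanism, deterministic or random, has these two properties.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the standard dyadic grouping of intervals. Let the \emph{height} of a period be the exponent of the largest power of two that divides it. Between two periods of equal height lies one of greater height. So each stay has a unique period of greatest height, its \emph{hub}.

Split school $s$ into one division per period, each with $q_s$ seats and the priority order of $s$. Send each student to the division of her hub, and run deferred acceptance. For fixed entry dates, reporting the true ranking is a dominant strategy \citep{df81}. A student refused by $s$ faces $q_s$ higher-priority students who attend in her hub period, so she does not block.

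If two stays contain period $t$, their union is an interval. Their hubs therefore cannot be distinct and of equal height. So at most $\lfloor\log_2C\rfloor+1$ divisions have students attending in period $t$, and the outcome is feasible.

\smallskip
(ii) \emph{The market.} For $\ell=1,\dots,C$, choose $\lfloor C/\ell\rfloor$ disjoint stays of length $\ell$. \emph{Layer} $\ell$ has $q$ applicants for each of them, $n_\ell=q\lfloor C/\ell\rfloor$ in all. Number the applicants $1,\dots,n$ layer by layer, and put $d_\ell=n_1+\dots+n_\ell$, with $d_0=0$. The school $s$ gives higher priority to higher numbers.

There is a \emph{street} of childminders $w_1,w_1',\dots,w_n,w_n'$, used as in the parking problem of \citet{kw66}, and a claimant $y_j$ for each $j$. Layer $\ell$ has its own ladder of $n_\ell$ childminders, and $n_\ell$ lookouts. The rankings are as follows.
\begin{itemize}
\item Applicant $j$ lists $w_j$, then $s$, then the ladder of her layer.
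\item An idle lookout of layer $\ell$ lists its ladder. An active one lists that ladder and then the street from $w_{d_\ell+1}$ onward. This part of the street is empty if $\ell=C$.
\item An idle $y_j$ lists only $w_j'$. An active $y_j$ lists the street from $w_j$ onward.
\end{itemize}
Both $w_j$ and $w_j'$ rank all lookouts and $y_1,\dots,y_{j-1}$ above $y_j$, and rank $y_j$ above applicant $j$. The rungs of each ladder share a priority order, with applicants above lookouts.

In a stable matching, applicant $j$ does not hold $w_j$ if $y_j$ is active. The applicants of a layer who are neither on the street nor admitted take the first rungs of its ladder. The lookouts fill the remaining rungs in order of priority.

Suppose that a mechanism with the two properties exists. Say that a student is \emph{within $j$} if, with probability one, she holds a rung or one of $w_1,w_1',\dots,w_j,w_j'$.

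\smallskip
\emph{Claim.} Suppose that the active claimants are exactly $y_1,\dots,y_{d_\ell}$, and that all lookouts of layers $1,\dots,\ell$ are active. Then all these students are within $d_\ell$, whichever of the other lookouts are active.

\smallskip
The claim is vacuous for $\ell=0$. Assume it for $\ell-1$. Keep the lookouts of layers below $\ell$ active, and fix any states for the other lookouts. Activate $y_j$ for $j=d_{\ell-1}+1,\dots,d_\ell$ in turn.

The only other students who list $w_j'$ are $y_1,\dots,y_{j-1}$ and the lookouts of layers below $\ell$. Before $y_j$ is activated they are within $j-1$, so she holds $w_j'$. Afterward, by strategy-proofness, she holds $w_j$ or $w_j'$ with probability one. Those other students list both places and outrank her at both, so stability keeps them within $j$. At the end, $y_1,\dots,y_{d_\ell}$ and the lookouts of layers below $\ell$ are within $d_\ell$. This holds for all states of the remaining lookouts.

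Now let the lookouts of layer $\ell$ be idle. Then every applicant $j$ of layer $\ell+1$ holds $w_j$, because nobody else who lists it does. So the lookouts of layer $\ell+1$ all hold rungs. Repeating this argument shows that no applicant of a later layer is admitted. Hence all of layer $\ell$ is admitted, since each member overlaps with only $q-1$ others of her layer. In particular, no applicant is on ladder $\ell$.

Activate the lookouts of layer $\ell$ one at a time. If no applicant is on the ladder, the $m$-th lookout holds the $m$-th rung. By strategy-proofness, she holds one of the first $m$ rungs after her activation, so there is still no applicant on the ladder. At the end, all lookouts of layer $\ell$ hold rungs. This proves the claim.

\smallskip
\emph{Counting.} Apply the claim with $\ell=C$, and take a matching drawn at that profile. All claimants and lookouts are matched. Each applicant who is not admitted is on her ladder, and sends one lookout of her layer to the street.

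Fix $\ell$. The displaced lookouts of layers $\ell,\dots,C$ and the $n-d_\ell$ claimants $y_j$ with $j>d_\ell$ all hold places among the last $2(n-d_\ell)$ of the street. So at most $n-d_\ell$ applicants of these layers are not admitted. The layers contain $n-d_\ell+n_\ell$ applicants, so at least $n_\ell$ are admitted.

Sum this bound over $\ell$. An admitted applicant of layer $\ell$ is counted $\ell$ times, which is the length of her stay. Therefore
\[
CQ\ \ge\ \sum_{\ell=1}^Cn_\ell\ >\ q\sum_{\ell=1}^C\Big(\frac C\ell-1\Big)\ >\ Cq(\ln C-1),
\]
contrary to the assumption on $Q$.
\end{proof}

The following example shows how the saving in part (i) brings back early applications.

\begin{example}
Let $C=3$, $q=1$ and $Q=2$. The stays $\{1\}$ and $\{3\}$ have hubs $1$ and $3$, and every other stay has hub $2$. Suppose that the only applicants are two students of cohort $3$, both with entry date $3$. The mechanism of part (i) refuses the one with lower priority. If she reports entry date $2$, she applies to another division and is admitted. By Corollary~\ref{cor:cap}, no other mechanism is stable and strategy-proof in all markets around this school, because that would take three seats.
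\end{example}

\section{Concluding remarks}\label{sec:concl}

\citet{ar23} study a system in which cohorts do not compete for seats. Our results show that this feature is essential to the guarantee their mechanism provides. Any quotas that a strategy-proof mechanism can uphold in all markets can already be upheld by fixing each cohort's seats in advance. In the constant-capacity benchmark, a planner who can verify when families need care, for example from the end of parental leave, can share seats and still keep truthful rankings. The cost then grows only logarithmically with the number of cohorts.

Like other maximal-domain results, ours concern the worst case. The markets we construct are large, their priorities interleave cohorts and differ across providers, and their childminders must be exactly stable. Particular markets can do better. For example, if all providers use one priority order and quotas equal capacities, serial dictatorship is stable and strategy-proof. We have not determined the factor needed when every provider, including each childminder, has spare seats. It is also open which priority structures short of a common order allow cohorts to share seats.

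\end{document}
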